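\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setU}{\mathcal{U}}

\begin{document}
\title{A short convergence proof for observers of networks with directed higher-order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rizzello, Salzano, Boccaletti, and De Lellis proposed an observer for networks coupled through directed hypergraphs. Their main theorem states that its error vanishes on a set of nodes if the errors entering that set vanish, the coupling Jacobians are bounded, and the error matrix is bounded, uniformly Hurwitz, and slowly varying. We give a short, self-contained proof with the same bound on the rate of variation. It rests on one identity for the Kronecker square of the error, and needs neither the Lyapunov matrix equation nor an estimate on the derivative of its solution. For the linearized error, which is the object of the original proof, no assumption is added. We also carry the result over to the nonlinear error when the linearization is uniform in time and the incoming errors are stable as well as convergent. An example shows that this stability cannot be dropped.
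\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{I}{n} a large network, sensors can usually be placed on only some of the nodes, and the remaining states have to be inferred from a model \cite{liu2013}. That model may have to include interactions among three or more units at once \cite{boccaletti2023}, which can be described by hyperdiffusive coupling over a directed hypergraph \cite{dellarossa2023}. For such networks, Rizzello, Salzano, Boccaletti, and De Lellis \cite{rizzello2026} introduced an observer that is designed one group of nodes at a time. A group is certified by their main result, \cite[Theorem~1]{rizzello2026}, when its error matrix $A(t)$ is Hurwitz and varies slowly, or by \cite[Theorem~2]{rizzello2026} when the symmetric part of $A(t)$ is uniformly negative definite.

Slowly varying linear systems have a long history, see e.g. \cite{desoer1969,coppel1978,amato1993,hill2011,liu2021}. The standard argument solves $A^\T P+PA=-Q$ at each time and then studies $P(t)$. Lyapunov's theorem gives its existence and positivity, further estimates bound it from above and below, and a second Lyapunov equation controls $\dot P$. The proof in \cite{rizzello2026} takes this route. It imports the key bound on $\dot P$ from Amato, Celentano, and Garofalo \cite{amato1993}, and handles the incoming errors through $P^{1/2}$ and the square root of the Lyapunov function.

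The contribution of this note is a proof in which no matrix equation is solved or differentiated. The Kronecker square $v\otimes v$ of a solution of $\dot v=Av$ obeys a linear equation with matrix $K=A\oplus A$, the very matrix that appears in the slow variation hypothesis. We differentiate $K^{-1}(v\otimes v)$ and take a trace. With $A$ frozen, the resulting identity shows that we have a positive definite function. With $A$ varying, it shows that this function decreases, with the constant of \cite{rizzello2026}. This proves the theorem for the linearized error. The same estimate covers the nonlinear error, a step not carried out in \cite{rizzello2026}, provided the linearization is uniform in time and local convergence is understood to include stability.

The ingredients have known origins. Our scalar function coincides with the classical $v^\T Pv$ for $Q=I$, and the rate condition comes from the estimate of \cite{amato1993}, which is the closest earlier work. Lifting to Kronecker powers is an old device, used for instance in \cite{abate2019}. Differentiating the product of an inverse generator and the state is the integration by parts of adiabatic theory \cite{avron1987}. The treatment of inputs and nonlinear remainders follows standard perturbation arguments \cite{khalil2002,liu2021}. What we add is their combination into a direct proof, which uses no result of \cite{rizzello2026} or \cite{amato1993}.

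Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:model} recalls the network and its observer. The convergence theorems are stated and proved in Section \ref{sec:conv}, and Section \ref{sec:conclusion} concludes. The Appendix shows why stability of the incoming errors is needed in the nonlinear case.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\underline\sigma$ for the smallest singular value. Semicolons denote vertical stacking, $D_x$ denotes a Jacobian, and $A^{\mathrm{sym}}=(A+A^\T)/2$. A matrix function $A(t)$ has uniform Hurwitz margin $\mathfrak h>0$ if all its eigenvalues have real part at most $-\mathfrak h$ for all $t\ge0$.

\subsection{Kronecker Products}
For $X\in\mathbb R^{d\times d}$, let $X\oplus X=X\otimes I_d+I_d\otimes X$. Let $q\in\mathbb R^{d^2}$ stack the columns of $I_d$, so that $\|q\|=\sqrt d$. For $y,z\in\mathbb R^d$,
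\begin{equation}\label{eq:kron}
\begin{gathered}
(X\oplus X)(y\otimes z)=Xy\otimes z+y\otimes Xz,\\
q^\T(y\otimes z)=y^\T z,\qquad \|y\otimes z\|=\|y\|\|z\|,
\end{gathered}
\end{equation}
and $\|X\oplus X\|\le2\|X\|$. Putting $X$ in triangular form shows that each eigenvalue of $X\oplus X$ is a sum of two eigenvalues of $X$. Hence $X\oplus X$ is invertible when $X$ is Hurwitz.

\subsection{Directed Hypergraphs}
A directed hypergraph has a node set $\mathcal V=\{1,\ldots,N\}$ and a set $\mathcal E$ of hyperedges, each made of disjoint sets of tails and heads. The hyperedges having $i$ as a head form the set $\mathcal E^{\star,i}$, and those whose nodes all lie in $\setS\subseteq\mathcal V$ form the set $\mathcal E_\setS$. A hyperedge $\epsilon$ carries weights $\alpha_{\epsilon j}$ on its tails and $\beta_{\epsilon j}$ on its heads. Each family sums to one and is extended by zero to the other nodes. Given node states $x=[x_1;\ldots;x_N]$, we set $z_\epsilon(x)=\sum_j(\alpha_{\epsilon j}-\beta_{\epsilon j})x_j$.

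\section{Network model and problem formulation}
\label{sec:model}
The network and the observer of \cite{rizzello2026} are
\begin{align}
\dot x_i&=f(x_i)+\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon g(z_\epsilon(x)),\label{eq:network}\\
\dot{\hat x}_i&=f(\hat x_i)+\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon g(z_\epsilon(\hat x))\nonumber\\
&\quad+\sum_{j\in\mathcal O}L_{ij}\big(h(x_j)-h(\hat x_j)\big),\label{eq:observer}
\end{align}
for $i\in\mathcal V$. Here $x_i,\hat x_i\in\mathbb R^n$, the maps $f$, $g$, $h$ are continuously differentiable, $\sigma_\epsilon$ are the coupling strengths, and $\mathcal O$ is the set of measured nodes. The gains $L_{ij}$ may vary continuously in time, and we put $L_{ij}=0$ for $j\notin\mathcal O$. Solutions are taken to exist for all $t\ge0$.

Let $e=x-\hat x$, and let $e_{\mathcal J}$ stack the errors of the nodes in $\mathcal J\subseteq\mathcal V$. We say that $e_{\mathcal J}$ \emph{locally asymptotically converges to zero} if, for each $\rho>0$, there is $\delta>0$ such that
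\begin{equation}\label{eq:local}
\|e(0)\|<\delta\implies\sup_{t\ge0}\|e_{\mathcal J}(t)\|\le\rho\ \text{ and }\ e_{\mathcal J}(t)\to0.
\end{equation}
This is asymptotic stability in the usual sense. The definition displayed in \cite{rizzello2026} mentions only the limit, but under that weaker reading the statement about the nonlinear error is false, as the Appendix shows.

\section{Convergence Analysis}
\label{sec:conv}
Fix a set $\setS$ of $M$ nodes and put $d=nM$. Let $\setU$ be the set of tails of the hyperedges that have a head in $\setS$ and do not belong to $\mathcal E_\setS$. The error $\tilde e$, linearized along $\hat x$, obeys
\begin{equation}\label{eq:linear}
\dot{\tilde e}_\setS=A_\setS(t)\tilde e_\setS+B_\setS(t)\tilde e_\setU.
\end{equation}
With $G_\epsilon=\sigma_\epsilon D_xg(z_\epsilon(\hat x))$ and $\delta_{ij}$ the Kronecker delta, the blocks of the two matrices are
\begin{align*}
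A_{ij}&=\delta_{ij}D_xf(\hat x_i)-L_{ij}D_xh(\hat x_j)\\
&\quad+\sum_{\epsilon\in\mathcal E^{\star,i}\cap\mathcal E_\setS}\alpha_{\epsilon j}G_\epsilon-\sum_{\epsilon\in\mathcal E^{\star,i}}\beta_{\epsilon j}G_\epsilon,&&i,j\in\setS,\\
B_{ij}&=\sum_{\epsilon\in\mathcal E^{\star,i}\setminus\mathcal E_\setS}\alpha_{\epsilon j}G_\epsilon,&&i\in\setS,\ j\in\setU.
\end{align*}
Equation \eqref{eq:linear} is also the starting point of \cite{rizzello2026}. There as here, it presupposes that no outside error reaches $\setS$ through a gain or as another head of a shared hyperedge.\footnote{If such errors are present with bounded coefficients, add their nodes to $\setU$. The input displayed in \cite{rizzello2026} lists only the tails outside $\setS$. Neither point affects the proofs, which use only that $B_\setS$ is bounded.}

The nonlinear error satisfies
\begin{equation}\label{eq:nonlinear}
\dot e_\setS=A_\setS(t)e_\setS+B_\setS(t)e_\setU+r,
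\end{equation}
where $r$ is the Taylor remainder. We call the linearization \emph{uniform} if $\|r\|=o(\|e_\setS\|+\|e_\setU\|)$ uniformly in time. This is the usual requirement for linearizing along a trajectory, and it holds whenever $x(t)$ and the gains are bounded. In statements about $e$, all bounds are understood to be common to the observer trajectories that start near $x(0)$.

The following is \cite[Theorem~1]{rizzello2026}, with its linearized and nonlinear readings stated separately.

\begin{theorem}\label{thm:slow}
Suppose that
\begin{enumerate}
\item[H1)] $A_\setS(t)$ and the Jacobians $D_xg(z_\epsilon(\hat x(t)))$ are bounded, and $A_\setS(t)$ has a uniform Hurwitz margin;
\item[H2)] for some $\varepsilon>0$, some symmetric positive definite $Q\in\mathbb R^{d\times d}$, and all $t\ge0$,
\[
\|\dot A_\setS\|<\frac{\underline\sigma(Q)\,\underline\sigma(A_\setS\oplus A_\setS)^2}{2\|Q\|_{\mathrm F}}(1-\varepsilon).
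\]
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(i)] If $\tilde e_\setU(t)\to0$, then $\tilde e_\setS(t)\to0$.
\item[(ii)] If the linearization is uniform and $e_\setU$ locally asymptotically converges to zero, then so does $e_\setS$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For a Hurwitz matrix $X$ and $z\in\mathbb R^d$, define
\[
V(X,z)=-q^\T(X\oplus X)^{-1}(z\otimes z).
\]
Let $A(t)$ be any differentiable Hurwitz matrix function and $v(t)$ any continuously differentiable curve. Put $K=A\oplus A$ and $w=\dot v-Av$. By \eqref{eq:kron}, the derivative of $v\otimes v$ is $K(v\otimes v)+w\otimes v+v\otimes w$. The product rule therefore gives
\begin{align}\label{eq:identity}
\frac{d}{dt}V(A,v)=-\|v\|^2&+q^\T K^{-1}\dot KK^{-1}(v\otimes v)\nonumber\\
&-q^\T K^{-1}(w\otimes v+v\otimes w).
\end{align}

First, take $A\equiv X$ and $v(t)=\exp(tX)z$ with $z\ne0$. Then \eqref{eq:identity} reads $\dot V=-\|v\|^2$, so $V$ decreases strictly to its limit $0$. Hence $V(X,z)>0$. The matrices with the norm bound and the margin of H1 form a compact set of Hurwitz matrices. By continuity and homogeneity in $z$, there is $c\ge1$ such that, on this set,
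\begin{equation}\label{eq:compact}
\sqrt d\,\|(X\oplus X)^{-1}\|\le c,\qquad \frac{\|z\|^2}{c}\le V(X,z)\le c\|z\|^2.
\end{equation}

Next, take $A=A_\setS$. Since $\|Q\|_{\mathrm F}\ge\sqrt d\,\underline\sigma(Q)$, H2 gives
\[
\|q^\T K^{-1}\dot KK^{-1}\|\le\frac{2\sqrt d\,\|\dot A_\setS\|}{\underline\sigma(K)^2}<1-\varepsilon.
\]
From \eqref{eq:identity} and \eqref{eq:compact}, we obtain
\[
\dot V\le-\varepsilon\|v\|^2+2c\|v\|\|w\|\le-\frac{\varepsilon}{2c}V+\frac{2c^2}{\varepsilon}\|w\|^2.
\]
Integrating and using \eqref{eq:compact} again, for $t\ge t_0\ge0$ we have
\begin{equation}\label{eq:iss}
\|v(t)\|\le C\exp(-\lambda(t-t_0))\|v(t_0)\|+C\sup_{[t_0,t]}\|w\|,
\end{equation}
where $\lambda=\varepsilon/(4c)$ and $C=2c^2/\varepsilon\ge1$. Letting $t\to\infty$ and then $t_0\to\infty$ yields
\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}\|v(t)\|\le C\limsup_{t\to\infty}\|w(t)\|.
\end{equation}
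By H1, $\|B_\setS\|\le\gamma$ for some $\gamma$. For $v=\tilde e_\setS$ we have $w=B_\setS\tilde e_\setU\to0$, and (i) follows.

For (ii), take $v=e_\setS$. By \eqref{eq:nonlinear} and uniformity, there is $\rho>0$ such that
\begin{equation}\label{eq:absorb}
\|w\|\le\frac{\|e_\setS\|}{2C}+(\gamma+1)\|e_\setU\|\quad\text{if }\|e_\setS\|,\|e_\setU\|\le\rho.
\end{equation}
Let $m=\|e_\setS(0)\|+(\gamma+1)\sup_{t\ge0}\|e_\setU\|$. By \eqref{eq:local}, $m\to0$ as $e(0)\to0$, so for small $e(0)$ we have $2Cm<\rho$ and $e_\setU(t)\to0$. On any interval $[0,T]$ where $\|e_\setS\|\le\rho$, \eqref{eq:iss} and \eqref{eq:absorb} give $\sup\|e_\setS\|\le Cm+\frac12\sup\|e_\setS\|$, that is, $\sup\|e_\setS\|\le2Cm<\rho$. Thus $\|e_\setS\|$ never reaches $\rho$, and the bound $2Cm$ holds for all time, which proves stability. Finally, \eqref{eq:gain} and \eqref{eq:absorb} show that the finite number $\limsup\|e_\setS\|$ is at most half of itself, so it is zero.
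\end{IEEEproof}

The alternative condition, \cite[Theorem~2]{rizzello2026}, leads to the same estimate. As in \cite{rizzello2026}, the Euclidean norm suffices here.

\begin{theorem}\label{thm:sym}
Statements (i) and (ii) also hold if, in place of H1 and H2, the Jacobians $D_xg(z_\epsilon(\hat x(t)))$ are bounded and $A_\setS^{\mathrm{sym}}(t)$ has a uniform Hurwitz margin $\mathfrak h$.
\end{theorem}

\begin{IEEEproof}
With $w=\dot v-A_\setS v$, we have
\begin{equation}\label{eq:sym}
\frac{d}{dt}\|v\|^2\le-2\mathfrak h\|v\|^2+2\|v\|\|w\|\le-\mathfrak h\|v\|^2+\frac{\|w\|^2}{\mathfrak h}.
\end{equation}
Integration gives \eqref{eq:iss} with $\lambda=\mathfrak h/2$ and $C=\max\{1,1/\mathfrak h\}$. The rest of the previous proof uses only \eqref{eq:iss} and the bound on $B_\setS$.
\end{IEEEproof}

\begin{remark}
The inequality $\|Q\|_{\mathrm F}\ge\sqrt d\,\underline\sigma(Q)$ is an equality for $Q=I_d$. Therefore H2 holds for some $Q$ if and only if it holds for the identity, and there is no need to search over $Q$ when designing the observer.
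\end{remark}

\begin{remark}
Bounded parameter mismatches and measurement noise enter the linearized error as additional terms of $w$. If $\limsup\|w\|\le W$, then $\limsup\|\tilde e_\setS\|\le CW$ under H1 and H2, by \eqref{eq:gain}. Under the hypotheses of Theorem \ref{thm:sym}, \eqref{eq:sym} gives the bound $W/\mathfrak h$, which is attained by $\dot v=-\mathfrak hv+W$. The bound printed in \cite[Theorem~3]{rizzello2026} has the form $W/(\sqrt2\,\mathfrak h)$ and should be multiplied by $\sqrt2$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}
The slow variation theorem of \cite{rizzello2026} follows from using the identity \eqref{eq:identity} twice, together with compactness and a scalar differential inequality. For the linearized error, the hypotheses are unchanged. For the nonlinear error, the same estimate gives local asymptotic convergence when the linearization is uniform and the incoming errors converge in the sense of \eqref{eq:local}. The hypergraph enters only through the bound on $B_\setS$, so the argument applies to any coupling whose error dynamics have the form \eqref{eq:nonlinear}.

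\appendices

\section{Incoming errors that converge without being stable}
We show that Theorem \ref{thm:slow}(ii) fails if only the limit is kept in \eqref{eq:local}. The example is built on the textbook equilibrium on a circle that attracts nearby points but is unstable.

Take two nodes with states $x_i=[\xi_i;\zeta_i]\in\mathbb R^2\times\mathbb R$, and one edge of unit strength with tail $1$ and head $2$. Let $F$ be a smooth, compactly supported planar vector field that near the unit circle reads $\dot R=1-R$, $\dot\varphi=1-\cos\varphi$ in polar coordinates. For a small $\eta>0$, set
\begin{gather*}
f(x_i)=[\eta F(\xi_i);-\zeta_i],\qquad h(x_i)=\xi_i,\\
g(z)=[0;\,0;\,z_2\cos z_3+(1+z_1)\sin z_3-z_3].
\end{gather*}
Choose $\mathcal O=\setS=\{2\}$, $L_{12}=0$, and $L_{22}=[I_2;0]$, so that $\setU=\{1\}$. The network rests at $x_1=x_2=[\xi^\star;0]$, with $\xi^\star=[1;0]$, and the linearization is uniform.

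Let $\|e(0)\|<\eta$, and let $(R,\varphi)$ be the polar coordinates of $\hat\xi_1$, with $\varphi$ continuous in time and $\varphi(0)$ near $0$. The quantities $R-1$, $\hat\zeta_1$, and $\hat\xi_2-\xi^\star$ are $O(\eta)$ and tend to zero. The angle $\varphi$ tends to $0$ if $\varphi(0)\le0$, and to $2\pi$ if $\varphi(0)>0$. In both cases, $e_1(t)\to0$.

The remaining observer equation is $\dot{\hat\zeta}_2=\sin\psi+O(\eta)$, where $\psi=\varphi-\hat\zeta_2$. Hence $\dot\psi=-\sin\psi+O(\eta)$ with $\psi(0)=O(\eta)$, so that $\psi=O(\eta)$ and $\dot{\hat x}=O(\eta)$ for all time. With $\theta=\hat\zeta_1-\hat\zeta_2$, it follows that
\[
A_\setS=\begin{bmatrix}-1&0&0\\0&-1&0\\-\sin\theta&-\cos\theta&-1\end{bmatrix}+O(\eta),\qquad\dot A_\setS=O(\eta).
\]
The displayed matrices form a compact set of Hurwitz matrices independent of $\eta$, and $D_xg$ stays bounded. For small $\eta$, H1 and H2 therefore hold along all these observer trajectories, with $Q=I_3$ and $\varepsilon=1/2$. Yet whenever $\varphi(0)>0$, however small $e(0)$ may be, $\hat\zeta_2$ is eventually $2\pi+O(\eta)$ while $\zeta_2\equiv0$. Thus $e_2$ does not tend to zero.

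\end{document}
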